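# Screen-Cert: The sharp boundary of controlled variable selection for partially linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-X knockoff filter controls the false discovery rate (FDR) in finite samples, and it has been carried over to partially linear models by projecting out a spline space. This leaves open what such a guarantee costs when the nonparametric component is not a spline. We answer this question for every symmetric convex class of nuisance functions. Let $t^2N(t)$ be the expected residual sum of squares when the class is fitted to pure Gaussian noise of standard deviation $t$. Suppose that $s$ of $p$ coefficients are nonzero, each of size at least $\rho$. For Gaussian designs, finite-sample FDR control is compatible with asymptotically full power if $N(t)$ exceeds
$$\max\{p,\ 2\sigma^2\log(p/s)/\rho^2\}$$
by a fixed factor at scales $t$ just below $\rho\sqrt s$, and incompatible if it falls short by a fixed factor. Both constants are sharp. The procedure that attains this boundary controls the FDR for every design, every coefficient vector and unknown $\sigma$. We deduce a necessary and sufficient condition for the nonparametric component to cost nothing, and a three-regime boundary for Hölder classes of any smoothness and dimension.

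## 1 Introduction

Partially linear models (PLM) keep interpretable coefficients for the covariates of interest while adjusting flexibly for other variables (Engle et al., 1986). They take the form
$$Y=\boldsymbol X^{\rm T}\beta+g(U)+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2), \tag{1.1}$$
where $\beta\in\mathbb R^p$, the function $g$ and the variance $\sigma^2$ are unknown.

Estimation of a sparse $\beta$ has been studied by Müller and van de Geer (2015), Zhu (2017) and Yu et al. (2019), among others. Han et al. (2017) observed that the linear-model rate can survive for rough $g$ when $\beta$ has many nonzero entries. These results give estimation rates up to constants. For a single coefficient, Armstrong et al. (2020), building on Donoho (1994), constructed near-optimal finite-sample confidence intervals under any symmetric convex constraint on the nuisance.

When many coefficients are tested, the usual error criterion is the FDR (Benjamini and Hochberg, 1995). Without a nuisance function, sharp selection thresholds are known in the Gaussian sequence model (Arias-Castro and Chen, 2017; Butucea et al., 2018; Abraham et al., 2024). For recovery in Gaussian linear regression, see Ndaoud and Tsybakov (2020) and Reeves et al. (2021).

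Barber and Candès (2015) showed that the FDR can be controlled in finite samples in linear models, with no model for the covariates and no sparsity assumption. Su et al. (2023) sought this guarantee, together with asymptotically full power, for (1.1). Their Stab-GKnock procedure projects out a spline space and builds knockoffs for the projected design. Their analysis treats the spline approximation as exact, however, so it does not show how much variation in $g$ the two goals can tolerate.

In this paper, we determine when the two goals can be met by any method. The answer depends on the nuisance class only through an *effective sample size* $N(t)$, which measures how badly the class fits noise of size $t$. With $s$ signals of size at least $\rho$, the boundary is
$$N(t)=\max\Big\{p,\ \frac{2\sigma^2\log(p/s)}{\rho^2}\Big\},\qquad t\text{ slightly below }\rho\sqrt s. \tag{1.2}$$
Theorem 4 gives the precise statement. It covers spline spaces, balls in Hölder, Sobolev, Besov and kernel norms, bounded variation, additive classes and $\ell_1$ combinations of arbitrary dictionaries. To our knowledge, no sharp boundary for FDR-controlled selection was known for any of these classes of infinite dimension.

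The scale in (1.2) is the norm of the whole signal, so many weak signals can withstand a nuisance that would hide any one of them. For a Hölder ball of smoothness $b$ in $d$ variables, the linear-model threshold is attainable, constant included, if and only if $s\log(p/s)\gg n^{1-2b/d}$.

The upper bound is attained by a two-stage procedure that we call Screen-Cert. It needs no condition on the regression of $\boldsymbol X$ on $U$. Its running time is exponential in $s$. For Hölder classes, we also give a polynomial-time procedure that attains the boundary up to a constant.

Section 2 gives the tools and the setup. Section 3 presents the procedure and the sharp boundary. Section 4 treats screening in high dimensions, Section 5 evaluates the boundary, and Section 6 concludes. All proofs are in the Supplementary material.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $z$ for a standard Gaussian vector in $\mathbb R^n$. The gauge of a symmetric convex set $D$ is $x\mapsto\inf\{\lambda>0:x\in\lambda D\}$. A *sign vector* is a nonzero element of $\{0,\pm1\}^p$, and $1_T$ is the indicator vector of a set $T$. Limits are taken as $n\to\infty$. All parameters may depend on $n$ unless they are called fixed.

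### 2.1 Review of Gaussian tools

Let $K\subset\mathbb R^n$ be closed, convex and symmetric, and let $\Pi_K$ be the projection onto it. We use the following standard facts.

- **(G1) Concentration.** If $f$ is 1-Lipschitz, then ${\rm Var}f(z)\le1$ and $\mathbb P\{f(z)-\mathbb Ef(z)\ge u\}\le e^{-u^2/2}$.
- **(G2) Anderson (1955).** $\mathbb P(x+z\in K)\le\mathbb P(z\in K)$ for every $x$.
- **(G3) Caffarelli (2000).** Suppose $K$ has nonempty interior. The unique gradient of a convex function that maps the law of $z$ to its conditional law given $z\in K$ is 1-Lipschitz.
- **(G4) Gordon (1988).** Let $W$ be a closed set of unit vectors and $\Gamma$ an $m\times n$ standard Gaussian matrix. With probability at least $1-e^{-u^2/2}$,
$$\min_{w\in W}\|\Gamma w\|\ge\sqrt{m-1}-\mathbb E\sup_{w\in W}\langle z,w\rangle-u.$$
- **(G5) Projection.** The residual $\psi=x-\Pi_Kx$ is an odd, 1-Lipschitz function of $x$, and $\langle\psi,x\rangle=\|\psi\|^2+\sup_{y\in K}\langle\psi,y\rangle$.

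### 2.2 Effective sample size in PLM

Given the design, the $n$ observations satisfy
$$Y=X\beta+g+\varepsilon,\qquad g\in\mathcal G,\qquad\varepsilon\sim N(0,\sigma^2I_n).$$
Here $\mathcal G$ is the set of vectors $(g(U_1),\dots,g(U_n))^{\rm T}$ allowed by the nuisance class. We assume only that $\mathcal G\ne\mathbb R^n$ is known, closed, convex and symmetric. It may be unbounded. Define
$$H(w)=\sup_{g\in\mathcal G}\langle w,g\rangle,\qquad N(t)=\mathbb E\,{\rm dist}^2(z,\mathcal G/t),\quad t>0.$$
The function $N$ is nondecreasing, with values in $(0,n]$. For a subspace $\mathcal G$ it equals $n-\dim\mathcal G$, the residual degrees of freedom. Expected squared distances play a similar role in convex recovery (Amelunxen et al., 2014).

Let $\|\cdot\|_{(t)}$ be the gauge of $\mathcal G/t+\sqrt{N(t)}\,\mathbb B$. This seminorm satisfies
$$\|x\|_{(t)}\le\|x\|/\sqrt{N(t)}\ \text{ for all }x,\qquad\|g\|_{(t)}\le t\ \text{ for }g\in\mathcal G. \tag{2.1}$$

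### 2.3 Problem setup

Let $S$ be the support of $\beta$. For a selected set $\widehat S$, put ${\rm FDP}=|\widehat S\setminus S|/(|\widehat S|\vee1)$ and ${\rm FDR}=\mathbb E\,{\rm FDP}$. A possibly randomized procedure is *valid at level $q$* if ${\rm FDR}\le q$ for every $X$, every $\beta\in\mathbb R^p$, every $g\in\mathcal G$ and every $\sigma>0$. This is the fixed-X guarantee.

Let $\Theta(s,\rho)$ be the set of vectors with exactly $s$ nonzero entries, each at least $\rho$ in absolute value. The power at the design $X$ is
$${\rm Power}(X)=\inf_{\beta\in\Theta(s,\rho),\ g\in\mathcal G}\mathbb E\big[|\widehat S\cap S|/s\mid X\big].$$
The following conditions are used only to assess power.

**Condition 1 (Sparsity condition).** $s\to\infty$ and $L:=\log(p/s)\to\infty$.

**Condition 2 (Design condition).** $X=M+\Xi$, where $M$ is an arbitrary unknown deterministic matrix and $\Xi$ has independent $N(0,1)$ entries.

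Condition 1 implies $sL=o(p)$. Our upper bounds are uniform in $M$. By conditioning, they cover independent rows $N(m(U_i),\Sigma)$ with any function $m$ and any $\Sigma\succeq I_p$.

We say that *full power is attainable* if, for every fixed $q\in(0,1)$, some sequence of procedures valid at level $q$ satisfies $\mathbb E\,{\rm Power}(X)\to1$ for every sequence $M$.

## 3 Methodology

### 3.1 Screening and certification in PLM: Screen-Cert

The procedure has positive tuning parameters $s,\rho,t,\tau$. Put $\alpha=q/2$ and $N=N(t)$.

**Step 1: Randomize the response.** Draw $Z\sim N(0,I_n)$ and set
$$Y'=Y+\tau Z,\qquad Y''(\varsigma)=Y-\varsigma^2Z/\tau.$$
At the true value $\varsigma=\sigma$, the two vectors are independent. This device is due to Tian and Taylor (2018) and Rasines and Young (2023).

**Step 2: Screen by a tournament.** For a sign vector $a$ with $s$ nonzero entries, define the convex set
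$$\mathcal C_a=\{X\beta'+g:\ \beta'\in\Theta(s,\rho),\ {\rm sign}(\beta')=a,\ g\in\mathcal G\}.$$
Let $w_{aa'}$ be the point of least norm in the closure of $\mathcal C_{a'}-\mathcal C_a$. Say that $a'$ *beats* $a$ if
$$\langle w_{aa'},Y'\rangle\ge\tfrac12\Big(\sup_{y\in\mathcal C_a}\langle w_{aa'},y\rangle+\inf_{y\in\mathcal C_{a'}}\langle w_{aa'},y\rangle\Big).$$
In every pair, at least one member beats the other. The *radius* of $a$ is the largest value of $|{\rm supp}\,a\setminus{\rm supp}\,a'|$ over all $a'$ that beat $a$. Let $\widehat A$ be the support of a vector of least radius. The construction follows the test-based estimators of Birgé (2006), with the tests between convex sets of Goldenshluger et al. (2015).

**Step 3: Certify the screened set.** Put
$$u=\sqrt{2\log(8^s/\alpha)},\qquad\|y\|_X=\inf_v\|y-Xv\|_{(t)},\qquad\mu_X=\mathbb E\big[\|z\|_X\mid X\big].$$
Form the confidence set for $\sigma$,
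$$I=\big\{\varsigma>0:\ \big|\|Y\|_X-\varsigma\mu_X\big|\le t+\varsigma u/\sqrt N\big\}.$$
For a sign vector $v$, let $w_v$ minimize $H(w)/t+\sqrt N\|w\|$ subject to $X^{\rm T}w=v$. Call $v$ *significant* if this minimum is finite and
$$\langle w_v,Y''(\varsigma)\rangle>H(w_v)+u\|w_v\|\,\varsigma\sqrt{1+\varsigma^2/\tau^2}\quad\text{for all }\varsigma\in I. \tag{3.1}$$
The set $\widehat A$ is *certified* if every $T\subset\widehat A$ with $|T|>\alpha s$ contains the support of a significant vector. The contrasts $w_v$ are bias-aware in the sense of Donoho (1994). Bounding the FDP by testing subsets follows Genovese and Wasserman (2006).

### 3.2 Screen-Cert algorithm

> **Algorithm 1 (Screen-Cert).**
>
> *Input:* $X$, $Y$, $\mathcal G$, the level $q$ and the parameters $(s,\rho,t,\tau)$.
>
> 1. Draw $Z$ and form $Y'$ and $Y''(\cdot)$.
> 2. Compute the screened set $\widehat A$ from $(X,Y')$.
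> 3. Compute $I$, and check (3.1) for the sign vectors supported in $\widehat A$.
>
> *Output:* $\widehat S=\widehat A$ if $\widehat A$ is certified, and $\widehat S=\emptyset$ otherwise.

### 3.3 Theoretical results

The first result needs neither of the two conditions.

**Theorem 1 (FDR control of Screen-Cert).** *For all $n,p,X,\beta,\sigma$, all $g\in\mathcal G$ and all tuning parameters,*
$$\mathbb P({\rm FDP}>\alpha)\le\alpha2^{-s}.$$
*In particular, Screen-Cert is valid at level $q$. This remains true if Step 2 is replaced by any rule that picks $s$ variables from $(X,Y')$.*

Thus cross-validation, or the selection probabilities of Su et al. (2023), may be used for screening. Neither a sufficiency property nor sure screening is required for validity.

For the power results, define
$$n^*=\max\{p,\ 2\sigma^2L/\rho^2\}.$$

**Theorem 2 (Power of Screen-Cert).** *Assume Conditions 1 and 2. Suppose that $t=o(\rho\sqrt s)$ and $N(t)\ge(1+\delta)n^*$ for a fixed $\delta\in(0,1]$. Take $\tau^2=\delta\rho^2N(t)/(8L)$. Then $\mathbb E\,{\rm Power}(X)\to1$ for every fixed $q$.*

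Neither term of $n^*$ can be lowered.

**Theorem 3 (Limits of all valid procedures).** *Assume Conditions 1 and 2 with $M=0$. Fix $\eta>0$ and $\delta\in(0,1)$, and consider any procedures valid at level $q$.*

*(i) If $N(\eta\rho\sqrt s)\le(1-\delta)2\sigma^2L/\rho^2$, then*
$$\limsup\mathbb E\,{\rm Power}(X)\le1-\delta\min\{1,\eta^2\}+2q.$$

*(ii) If $N(\eta\rho\sqrt s)\le(1-\delta)p$, then*
$$\limsup\mathbb E\,{\rm Power}(X)\le1-\min\{1,\delta^2\eta^2/16\}+2q.$$

*Both parts hold even if $\sigma$ is known. Part (ii) holds even if power is evaluated only at $g=0$.*

In part (i), the nuisance cancels part of the signal. The least favorable $g$ depends on the design, as the fixed-design criterion allows. In part (ii), the nuisance and the other covariates together reproduce a group of signals exactly, so the obstruction remains at any noise level.

Combining the three theorems gives the main result.

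**Theorem 4 (Sharp boundary).** *Assume Conditions 1 and 2. For any sequence of closed symmetric convex sets $\mathcal G$, let*
$$\Lambda=\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\ \frac{N(\eta\rho\sqrt s)}{\max\{p,\ 2\sigma^2\log(p/s)/\rho^2\}}.$$
*Full power is attainable if $\Lambda>1$, and it is not attainable if $\Lambda<1$.*

**Remark 1.** For a spline space of dimension $K$, the boundary is $n-K=n^*$. The two sample size requirements combine by a maximum rather than a sum. The reason is that screening uses the sparsity of the alternative, while certification pays a multiplicity cost of order $s$ instead of $sL$.

**Remark 2.** The sparsity need not be known. Run Algorithm 1 for every size $k\le p$, with parameters $(k,\rho_k,t_k,\tau_k)$, and report the largest output. Summing the bound of Theorem 1 over $k$ shows that this is valid at level $q$. Suppose the parameters used at the true $s$ satisfy Theorem 2. Then, with probability tending to one, the output has size at least $s$ and FDP at most $\alpha$. Its power is therefore at least $1-\alpha-o(1)$, and $\alpha$ may be sent slowly to zero.

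## 4 High-dimensional setting

If $n\le(1-\delta)p$, Theorem 3(ii) with large $\eta$ bounds the power of every valid procedure by $2q+o(1)$. Guarantees for such $p$ must therefore be weaker in kind. Those of Su et al. (2023), for instance, rest on a sure screening event. Screening itself does not need the term $p$.

**Theorem 5 (Sharp screening threshold).** *Assume Conditions 1 and 2. Suppose that $t=o(\rho\sqrt s)$, $sL=o(N(t))$ and*
$$N(t)\ge(1+\delta)2\sigma^2L/\rho^2$$
*for a fixed $\delta\in(0,1]$. Let $0\le\tau^2\le\delta\rho^2N(t)/(8L)$. Then, for every fixed $\kappa\in(0,1)$, the set from Step 2 satisfies*
$$\sup_{\beta\in\Theta(s,\rho),\ g\in\mathcal G}\mathbb P\big(|S\setminus\widehat A|\ge\kappa s\mid X\big)\to0\quad\text{in probability.}$$

Here $p$ may be much larger than $n$. The constant 2 is sharp, because the proof of Theorem 3(i) applies, without the term $2q$, to every rule that returns $s$ variables. In this regime, the term $p$ in (1.2) is exactly the price of an error guarantee that does not presuppose sparsity.

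## 5 The boundary for specific nuisance classes

In this section we assume Conditions 1 and 2 and $\limsup p/n<1$. The threshold for the linear model is then
$$\rho_1=\sigma\sqrt{2L/n}.$$

### 5.1 When the nonparametric component is free

Define the normalized local Gaussian complexity
$$\omega(t)=\frac1{tn}\,\mathbb E\sup\{\langle z,g\rangle:\ g\in\mathcal G,\ \|g\|\le t\sqrt n\}.$$

**Theorem 6 (Oracle threshold).** *Full power is attainable at $\rho=(1+\epsilon)\rho_1$ for every fixed $\epsilon>0$ if and only if $\omega(\rho_1\sqrt s)\to0$.*

This normalization is the one that governs noiseless recovery of $g$ (Mendelson, 2015). No rate for estimating $g$ from noisy data enters. For example, let $\mathcal G$ be the symmetric convex hull of $J$ functions bounded by one. Then $\omega(\rho_1\sqrt s)^2\le\log(2J)/(\sigma^2sL)$, so the nuisance is free whenever $\log(2J)=o(\sigma^2sL)$.

### 5.2 Hölder classes

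Fix $b>0$, $d\ge1$ and $\sigma$. Put $\ell=\lceil b\rceil-1$. The Hölder norm of a function on $\mathbb R^d$ is the largest of the sup norms of its partial derivatives of order at most $\ell$ and the $(b-\ell)$-Hölder seminorms of those of order $\ell$.

**Condition 3 (Smoothness condition).** The nuisance class is the unit ball of this norm. The $U_i$ are i.i.d., independent of $\Xi$, with a density on $[0,1]^d$ bounded away from zero and infinity.

Validity is still required given $(X,U)$, and expected power now also averages over $U$. Put $\gamma=d/(b\wedge1)$ and
$$\rho_2=\sqrt{\frac Ln}\left(\frac{n^{1-2b/d}}{sL}\right)^{\gamma/(4+2\gamma)},\qquad\rho_3=\frac{n^{-b/d}}{\sqrt s}\Big(\frac pn\Big)^{1/\gamma}.$$

**Theorem 7 (Boundary for Hölder classes).** *Assume Condition 3.*

*(i) Full power is attainable if $\liminf\rho/\rho_1>1$ and $\rho/(\rho_2\vee\rho_3)\to\infty$.*

*(ii) It is not attainable if $\liminf\rho/\rho_1<1$ or $\liminf\rho/(\rho_2\vee\rho_3)<\infty$.*

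*In particular, it is attainable at $(1+\epsilon)\rho_1$ for every fixed $\epsilon>0$ if and only if $sL/n^{1-2b/d}\to\infty$.*

Each of the three terms can dominate. For $b=1$ and $d=4$, they do so in turn at $(s,p)=(n^{0.6},n^{0.9})$, $(n^{0.1},n^{0.2})$ and $(n^{0.1},n^{0.9})$.

### 5.3 A polynomial-time procedure

Let $Q$ be an $n\times m$ matrix with orthonormal columns, depending only on $U$. Suppose that $m>p$ and $\sup_{g\in\mathcal G}\|Q^{\rm T}g\|\le\Delta$.

Regress $Q^{\rm T}Y$ on $Q^{\rm T}X$ by least squares to get $\widehat\beta$. Let $\lambda$ be the least singular value of $Q^{\rm T}X$. Let $\bar\sigma^2$ be the residual sum of squares divided by the lower $\alpha/2$ quantile of $\chi^2_{m-p}$. Put
$$r=\lambda^{-1}\Big\{\bar\sigma\sqrt{2\log(16p/(\alpha^2s))}+2\Delta/\sqrt{\alpha s}\Big\}.$$
Report $\{j:|\widehat\beta_j|>r\}$ if $\lambda>0$ and this set has at least $s/2$ elements. Otherwise report nothing.

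**Proposition 1.** *This procedure is valid at level $q$. For each fixed $\delta\in(0,1]$ there is a constant $C$ such that its expected power tends to one whenever*
$$\Delta=o(\rho\sqrt{sm}),\qquad m\ge\max\{(1+\delta)p,\ C\sigma^2L/\rho^2\}.$$
*With the matrices $Q$ of Section S.7, it attains Theorem 7(i) with $\rho_1$ multiplied by a constant.*

In the rough regimes these matrices can have $m=o(n)$. Almost all directions are then projected out, in contrast to the usual spline projection.

## 6 Conclusion

For FDR-controlled selection, a partially linear model behaves like a linear model with $N(t)$ observations, where $t$ is just below the norm of the signal. This holds with sharp constants for every symmetric convex nuisance class.

Some questions remain. We have not treated the critical case $\Lambda=1$, non-Gaussian errors or non-symmetric classes. The lower bounds concern guarantees that hold given the design, and guarantees that average over a model for the covariates may cost less. We also do not know whether the boundary can be attained in polynomial time for a general class.

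## Supplementary material

### S.1 Two lemmas

The first lemma is a small ball bound of the kind studied by Latała and Oleszkiewicz (2005). We prove it in the form that we need.

**Lemma 1.** *Let $K$ be closed, convex and symmetric with nonempty interior. For all $x$ and all $\lambda\in(0,1]$,*
$$\mathbb P(x+z\in\lambda K)\le\lambda^{\mathbb E\,{\rm dist}^2(z,K)}.$$

*Proof.* By (G2), take $x=0$. Let $F$ be the map in (G3) for the set $\lambda K$. It is odd by uniqueness, so $F(0)=0$. A 1-Lipschitz gradient of a convex function is cocoercive, so $\langle F(z),z\rangle\ge\|F(z)\|^2$.

Write $\mathbb P(z\in\lambda K)=\lambda^n\int_K(2\pi)^{-n/2}e^{-\lambda^2\|y\|^2/2}dy$ and differentiate:
$$\frac{d\log\mathbb P(z\in\lambda K)}{d\log\lambda}=n-\mathbb E\|F(z)\|^2\ge\mathbb E\|z-F(z)\|^2\ge\mathbb E\,{\rm dist}^2(z,K).$$
Integrating from $\lambda$ to 1 gives the claim. ∎

The second lemma shows that the design is invertible modulo the nuisance. It combines a small ball bound with a net, as in Litvak et al. (2005).

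**Lemma 2.** *For each $\delta\in(0,1]$ there is $c=c(\delta)\in(0,1)$ with the following property. If $X=M+\Xi$ has $k$ columns and $N=N(t)\ge(1+\delta)k$, then with probability at least $1-2e^{-N}$,*
$$\|Xv\|_{(t)}\ge c\|v\|\quad\text{for all }v\in\mathbb R^k.$$

*Proof.* Since $\|z\|_{(t)}\le1+{\rm dist}(z,\mathcal G/t)/\sqrt N$, we have $\mathbb E\|z\|_{(t)}\le2$. By (G1) and (2.1), $\mathbb P(\|z\|_{(t)}>5)\le e^{-9N/2}$. A $1/2$-net of the sphere, of size at most $5^k$, then gives $\|\Xi v\|_{(t)}\le10\|v\|$ for all $v$, except with probability $e^{-N}$.

On this event, unit vectors with $\|Mv\|_{(t)}>11$ satisfy $\|Xv\|_{(t)}\ge1$. The remaining unit vectors lie in the unit ball of the norm $\|v\|\vee(\|Mv\|_{(t)}/11)$. Choose among them a $c$-net in this norm, of size at most $(3/c)^k$. Moving to the nearest net point changes $\|Xv\|_{(t)}$ by at most $21c$. It therefore suffices to have $\|Xv\|_{(t)}>22c$ on the net.

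Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^2>1/(1+\delta)$, and put $K=\mathcal G/t+\epsilon\sqrt N\,\mathbb B$. By Minkowski's inequality, $\mathbb E\,{\rm dist}^2(z,K)\ge(1-\epsilon)^2N$. Also, $\|Xv\|_{(t)}\le22c$ implies $Xv\in(22c/\epsilon)K$. By Lemma 1, some net point fails with probability at most
$$(3/c)^{N/(1+\delta)}(22c/\epsilon)^{(1-\epsilon)^2N}.$$
This is at most $e^{-N}$ when $c$ is small enough. ∎

### S.2 Proof of Theorem 1

Write $\varepsilon=\sigma z$. The seminorm $\|\cdot\|_X$ vanishes at $X\beta$. By (2.1), it is at most $t$ at $g$ and is $N^{-1/2}$-Lipschitz. Hence $|\|Y\|_X-\sigma\|z\|_X|\le t$, and (G1) gives $\mathbb P(\sigma\notin I)\le2e^{-u^2/2}$.

The vector $\varepsilon''=\varepsilon-\sigma^2Z/\tau$ is independent of $Y'$ and has covariance $\sigma^2(1+\sigma^2/\tau^2)I_n$. Condition on $Y'$, which fixes $\widehat A$. For a sign vector $v$ supported in $\widehat A\setminus S$, we have $\langle w_v,X\beta\rangle=\langle v,\beta\rangle=0$. Therefore
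$$\langle w_v,Y''(\sigma)\rangle\le H(w_v)+\langle w_v,\varepsilon''\rangle.$$
So the inequality in (3.1) holds at $\varsigma=\sigma$ with probability at most $e^{-u^2/2}$.

There are at most $3^s-1$ such vectors. Except with probability $(3^s+1)e^{-u^2/2}\le\alpha2^{-s}$, none of them is significant. In that case, certification forces $|\widehat A\setminus S|\le\alpha s$. Finally, ${\rm FDR}\le\alpha+\alpha2^{-s}\le q$. ∎

### S.3 Proof of Theorem 5

Put
$$N=N(t),\qquad\sigma_*^2=\frac{\rho^2N}{2L},\qquad R=\rho\sqrt{sN}=\sigma_*\sqrt{2sL}.$$
The coordinates of $\varepsilon'=\varepsilon+\tau Z$ have variance at most $(1-\delta/4)\sigma_*^2$. Take $c=c(1)$ from Lemma 2, and put $t_1=c\rho\sqrt{\kappa s}/4$ and $N_1=N(t_1)$. For large $n$ we have $t_1\ge t$, so $N_1\ge N$. All $o(1)$ terms below are uniform in $\beta$, $g$ and $M$.

**Step 1: Events for the design.** There are at most $e^{s(L+2)}$ sign vectors with at most $s$ nonzero entries. Consider a sign vector $a$ whose support $S$ has size $s$, and another set $A$ of size $s$. Put $B=S\setminus A$, and let $e$ be the restriction of $a$ to $B$, scaled to unit length. Define
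$$\xi=-\Xi e,\qquad\psi=\xi-\Pi_{\mathcal G/t}\xi,\qquad V=\{Mv+\Xi(I_p-ee^{\rm T})v:\ {\rm supp}\,v\subset S\cup A\}.$$
Then $\xi$ is standard Gaussian and independent of the subspace $V$, and $\dim V\le2s$. With probability tending to one, the following hold for all $(a,A)$.

- **(E1)** $\|Xv\|_{(t_1)}\ge c\|v\|$ for all $v$ with at most $2s$ nonzero entries.
- **(E2)** $\|\psi\|\ge\sqrt N-4\sqrt{sL}$ and ${\rm dist}(\xi,\mathcal G/t_1)\le2\sqrt{N_1}$.
- **(E3)** $|\langle x,\psi\rangle|\le2H(\psi)+6R\sqrt{sL}$ for all $x\in D:=V\cap(\mathcal G+R\mathbb B)$.

Since $sL=o(N)$, (E1) follows from Lemma 2 and (E2) from (G1), by union bounds.

For (E3), condition on $V$. The volume argument, applied modulo the largest subspace contained in $D$, covers $D$ by at most $5^{2s}$ sets $x_i+D/2$ with $x_i\in D$. By (G5), $H(\psi)$ is finite, so $\sup_D\langle x,\psi\rangle$ is finite. The covering bounds this supremum by $2\max_i\langle x_i,\psi\rangle$.

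Write $x_i=g_i+y_i$ with $g_i\in\mathcal G$ and $\|y_i\|\le R$. By (G5), $\langle y_i,\psi\rangle$ is an odd, $R$-Lipschitz function of $\xi$. It therefore exceeds $3R\sqrt{sL}$ with probability at most $e^{-9sL/2}$. A union bound over at most $5^{2s}e^{2s(L+2)}$ choices proves (E3).

From now on, fix a design satisfying (E1)–(E3).

**Step 2: Close competitors share a common direction.** Let $a={\rm sign}(\beta)$. Let $a'$ have support $A$, with $k=|S\setminus A|\ge\kappa s$. We claim that
$$\|w_{aa'}\|<3R\quad\Longrightarrow\quad\langle w_{aa'},\psi\rangle/\|\psi\|\ge(1-o(1))\rho\sqrt{kN}. \tag{S.1}$$
It suffices to prove this bound for each $y\in\mathcal C_{a'}-\mathcal C_a$ with $\|y\|<3R$.

Write $y=Xv+g'$ with ${\rm supp}\,v\subset S\cup A$ and $g'\in2\mathcal G$. Put $\theta=-\langle e,v\rangle$. Then
$$Xv=x+\theta\xi\ \text{ with }x\in V,\qquad\|v\|\ge\theta\ge\rho\sqrt k\ge4t_1/c.$$
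By (E1) and (2.1),
$$c\|v\|\le3R/\sqrt{N_1}+2t_1\le3R/\sqrt{N_1}+c\|v\|/2.$$
Hence $\theta\sqrt{N_1}\le6R/c$, and also $\theta/t_1\le24/(c^2\sqrt\kappa)$.

By (E2), $\theta\xi\in(\theta/t_1)\mathcal G+2\theta\sqrt{N_1}\,\mathbb B$. It follows that $x=y-g'-\theta\xi\in C_1D$, where $C_1$ depends only on $\kappa$. Now (G5) and (E3) give
$$\langle y,\psi\rangle\ge\theta\|\psi\|^2+(\theta/t-2C_1-2)H(\psi)-6C_1R\sqrt{sL}.$$
The middle term is nonnegative for large $n$, because $t=o(\rho\sqrt s)$. Dividing by $\|\psi\|$ and using (E2) and $sL=o(N)$ proves (S.1).

**Step 3: No distant competitor beats the truth.** Write $w=w_{aa'}$. By minimality, $\langle w,y\rangle\ge\|w\|^2$ for all $y\in\mathcal C_{a'}-\mathcal C_a$. So $a'$ can beat $a$ only if
$$\langle w,\varepsilon'\rangle\ge\|w\|^2/2. \tag{S.2}$$
If $\|w\|\ge3R$, this has probability at most $e^{-9sL/4}$. The sum over all such $a'$ tends to zero.

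Suppose that $\|w\|<3R$. Decompose $w=\zeta\psi/\|\psi\|+w'$ with $w'\perp\psi$. By (S.1), $\zeta\ge(1-o(1))\sigma_*\sqrt{2kL}$.

For the given $a$, the vector $\psi$ depends only on $B\subset S$, so it takes at most $2^s$ values. With probability tending to one, all of them satisfy $|\langle\psi,\varepsilon'\rangle|/\|\psi\|\le2\sigma_*\sqrt s=o(\zeta)$. On that event, (S.2) requires $w'\ne0$ and
$$\langle w',\varepsilon'\rangle\ge\tfrac12\big\{(1-o(1))\zeta^2+\|w'\|^2\big\}\ge(1-o(1))\zeta\|w'\|.$$
For large $n$, this has probability at most
$$\exp\Big\{-\frac{(1-o(1))kL}{1-\delta/4}\Big\}\le e^{-(1+\delta/4)kL}.$$
The number of $a'$ with a given $k\ge\kappa s$ is at most $4^s\binom pk\le e^{kL+O(s)}$. The sum over these $a'$ and over $k$ also tends to zero.

Thus $a$ has radius less than $\kappa s$ with probability tending to one. The same then holds for the minimizer $\widehat a$. One of $a$ and $\widehat a$ beats the other, and their supports have equal size. Hence $|S\setminus\widehat A|<\kappa s$. ∎

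### S.4 Proof of Theorem 2

Since $N\ge p$, we have $sL=o(N)$, so Theorem 5 applies. With $\sigma_*$ as in Section S.3,
$$\sigma\le\sigma_*,\qquad\tau\asymp\sigma_*,\qquad u=O(\sqrt s),\qquad t=o(\rho\sqrt s)=o(\sigma_*).$$

*The contrasts.* By Lemma 2, with probability tending to one, $\|Xv'\|_{(t)}\ge c\|v'\|$ for all $v'\in\mathbb R^p$. The functional $Xv'\mapsto\langle v,v'\rangle$ then has norm at most $\|v\|/c$ with respect to $\|\cdot\|_{(t)}$. Extend it to $\mathbb R^n$ by the Hahn–Banach theorem. This gives $w$ with $X^{\rm T}w=v$ and $H(w)/t+\sqrt N\|w\|\le\|v\|/c$. Consequently, all sign vectors with at most $s$ nonzero entries satisfy
$$H(w_v)\le t\sqrt s/c,\qquad\|w_v\|\le\sqrt{s/N}/c. \tag{S.3}$$

*The noise level.* Apply Lemma 2, with $\delta/2$ in place of $\delta$, to the matrix $[X,z]$. It gives $\|z\|_X\ge c'$ with probability tending to one, for a constant $c'>0$. By Markov's inequality, $\mu_X\ge c'/2$ with probability tending to one.

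Fix a design with this property and (S.3). If $\sigma$ and $\varsigma$ both lie in $I$, then $|\varsigma-\sigma|\mu_X\le2t+(\varsigma+\sigma)u/\sqrt N$. Hence $\sigma\in I$ implies
$$\sup_{\varsigma\in I}|\varsigma-\sigma|=o(\sigma_*). \tag{S.4}$$

*Certification.* Fix $\kappa\le\alpha/2$. The following events have probability tending to one, uniformly in $\beta$ and $g$.

- $|\widehat A\setminus S|<\kappa s$ and $\sigma\in I$.
- $\langle w_v,\varepsilon''\rangle\ge-u\|w_v\|\sigma\sqrt{1+\sigma^2/\tau^2}$ for all sign vectors $v$ supported in $\widehat A$.
- $|\langle w_v,Z\rangle|\le2\sqrt{sL}\,\|w_v\|$ for all sign vectors $v$ with at most $s$ nonzero entries.

The second event uses the independence of $\varepsilon''$ and $\widehat A$. The third uses a union bound over at most $e^{s(L+2)}$ vectors.

Take $T\subset\widehat A$ with $|T|>\alpha s$, and let $v$ be ${\rm sign}(\beta)$ restricted to $T$. Then $\langle v,\beta\rangle\ge\alpha\rho s/2$. Note that $Y''(\varsigma)=Y''(\sigma)+(\sigma^2-\varsigma^2)Z/\tau$. By (S.3) and (S.4), the left side of (3.1) minus the right side is at least
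$$\frac{\alpha\rho s}2-\frac{2t\sqrt s}c-\frac{\sqrt{s/N}}c\Big\{O(\sigma_*\sqrt s)+o(\sigma_*\sqrt{sL})\Big\}=\frac{\alpha\rho s}2-o(\rho s).$$
So $v$ is significant for large $n$, and $\widehat A$ is certified. The expected power is at least $1-\kappa-o(1)$, and $\kappa$ is arbitrarily small. ∎

### S.5 Proofs of Theorems 3 and 4

*Theorem 3(i).* Let $k=\lfloor\min\{1,\eta^2\}s\rfloor$. Fix a set $S_0$ of size $s-k$, and draw a uniform $k$-subset $T$ of its complement. Take
$$\beta=\rho1_{S_0\cup T},\qquad g=-\Pi_{\mathcal G}(\rho X1_T).$$
The mean of $Y$ is $\rho X1_{S_0}+r_T$, where $\|r_T\|={\rm dist}(\rho X1_T,\mathcal G)$. Since $X1_T\sim N(0,kI_n)$,
$$\mathbb E\|r_T\|^2=\rho^2kN(\rho\sqrt k)\le2(1-\delta)\sigma^2kL.$$

Let $P$ be the joint law of $(X,T,Y,\widehat S)$, and let $P_0$ be this law with $r_T$ replaced by zero. Then ${\rm KL}(P\|P_0)\le(1-\delta)kL$. Under $P_0$, the sets $T$ and $\widehat S$ are independent.

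Put $F=|\widehat S\cap T|\,1\{|\widehat S|\le2s\}$. By comparison with sampling with replacement (Hoeffding, 1963), for $s\le p/2$,
$$\mathbb E_{P_0}e^{LF}\le\Big(1+\frac{2se^L}{p-s}\Big)^k\le5^k.$$
The entropy inequality $\mathbb E_P(LF)\le{\rm KL}(P\|P_0)+\log\mathbb E_{P_0}e^{LF}$ gives $\mathbb E_PF\le(1-\delta+o(1))k$.

If $|\widehat S|>2s$, the FDP exceeds $1/2$. By validity, this event has probability at most $2q$. Therefore
$$\mathbb E_P|\widehat S\cap S|\le s-k+(1-\delta+o(1))k+2qs,$$
which proves (i).

*Theorem 3(ii).* Put $t_0=\eta\rho\sqrt s$, $k=\lfloor\min\{1,\delta^2\eta^2/16\}s\rfloor$ and $t=\rho\sqrt k\le\delta t_0/4$. Fix $\beta=\rho1_S$ and a subset $T\subset S$ of size $k$. The vector $\xi=X1_T/\sqrt k$ is standard Gaussian and independent of the other columns $X_{T^c}$. We claim that, with probability tending to one,
$$t\xi\in\mathcal G+{\rm col}(X_{T^c}). \tag{S.5}$$

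If (S.5) fails, a separating hyperplane gives a vector $w$ with $X_{T^c}^{\rm T}w=0$ in the closed set
$$W=\{w:\ \|w\|=1,\ H(w)\le t\langle\xi,w\rangle\}.$$
Let $f={\rm dist}(\cdot,\mathcal G/t_0)$. Every $x$ and every unit vector $w$ satisfy $\langle x,w\rangle\le f(x)+H(w)/t_0$. Taking $x=\xi$ shows that $H(w)/t_0\le\delta f(\xi)/(4-\delta)$ on $W$. Taking $x=z$ then gives, with probability tending to one by (G1),
$$\mathbb E_z\sup_{w\in W}\langle z,w\rangle\le\sqrt{N(t_0)}+\frac{\delta f(\xi)}{4-\delta}\le\Big(\frac{\sqrt{1-\delta}}{1-\delta/4}+o(1)\Big)\sqrt p.$$
The fraction is less than one, and $p-k=(1-o(1))p$. By (G4), applied given $\xi$, the set $W$ misses the kernel of $X_{T^c}^{\rm T}$ with probability tending to one. This proves (S.5).

On (S.5), there is a vector $v$ with $v_T=\beta_T$ and $Xv\in\mathcal G$. The parameters $(\beta,0)$ and $(\beta-v,Xv)$ give the same law of $Y$. The variables outside $S$ are null under the first, and those in $T$ are null under the second. Validity at both parameters yields
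$$\mathbb E\frac{|\widehat S\cap T|}s\le\mathbb E\frac{|\widehat S\cap T|}{|\widehat S\cap S|\vee1}\le\mathbb E\frac{|\widehat S\cap T|+|\widehat S\setminus S|}{|\widehat S|\vee1}\le2q.$$
So the power at $(\beta,0)$ is at most $1-k/s+2q$. ∎

*Theorem 4.* If $\Lambda>1$, a diagonal argument gives a fixed $\delta>0$ and a sequence $\eta_n\to0$ with $N(\eta_n\rho\sqrt s)\ge(1+\delta)n^*$ for large $n$. Apply Theorems 1 and 2.

If $\Lambda<1$, one of the hypotheses of Theorem 3 holds along a subsequence, for some fixed $\eta$ and $\delta$. For small $q$, the power along that subsequence stays bounded away from one. ∎

### S.6 Proof of Theorem 6

Let $K=\mathcal G/t$ and $F=\sup\{\langle z,x\rangle:x\in K,\ \|x\|\le\sqrt n\}$. Then $\mathbb EF=n\omega(t)$ and $\omega(t)\le1$. We use the identity
$$\|z\|^2-{\rm dist}^2(z,K)=\sup_{x\in K}\{2\langle z,x\rangle-\|x\|^2\}.$$
Scaling the maximizer in $F$ by $\omega(t)$ bounds the right side below by $2\omega(t)F-n\omega(t)^2$.

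The supremum is attained at $\Pi_Kz$, whose norm is at most $\|z\|$. So it is bounded above by
$$2F\max\{1,\|z\|/\sqrt n\}\le2F+2\|z\|(\|z\|-\sqrt n)_+.$$
Taking expectations and using ${\rm Var}\|z\|\le1$ gives
$$\omega(t)^2\le1-N(t)/n\le2\omega(t)+2/\sqrt n.$$

At $\rho=(1+\epsilon)\rho_1$ we have $n^*=\max\{p,n/(1+\epsilon)^2\}$. Also, $\omega(\eta t)\le\omega(t)/\eta$ for $\eta\le1$. Hence $\omega(\rho_1\sqrt s)\to0$ implies $\Lambda>1$.

If instead $\omega(\rho_1\sqrt s)\ge\omega_0>0$ along a subsequence, then $\Lambda\le(1-\omega_0^2)(1+\epsilon)^2$. This is less than one for small $\epsilon$. Theorem 4 completes the proof. ∎

### S.7 Proof of Theorem 7

**Lemma 3.** *Assume Condition 3, and put $x=tn^{b/d}$.*

*(a) If $x\to\infty$, then $N(t)=(1-o(1))n$.*

*(b) If $x\to0$ and $nx^\gamma\to\infty$, then $N(t)\ge cnx^\gamma$ with probability tending to one.*

*(c) If $b\le1$ or $d\ge2$, then $\mathbb EN(t)\le Cnx^\gamma$ for all $t$.*

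*Proof.* If $Q$ has $m$ orthonormal columns and $\sup_{\mathcal G}\|Q^{\rm T}g\|\le\Delta$, then ${\rm dist}(z,\mathcal G/t)\ge\|Q^{\rm T}z\|-\Delta/t$. Hence
$$\sqrt{N(t)}\ge\sqrt m-\Delta/t. \tag{S.6}$$

(a) Divide $[0,1]^d$ into $J^d=o(n)$ equal cubes, where $J=\lceil n^{1/d}x^{-1/(2b)}\rceil$. Let $Q$ span the orthogonal complement of the piecewise polynomials of degree $\ell$. Then $m=(1-o(1))n$. Taylor's theorem allows $\Delta=C\sqrt nJ^{-b}=o(t\sqrt n)$. Apply (S.6).

(b) We use close pairs corrected by a polynomial at a coarser scale, as Dobriban et al. (2026) do for variance estimation.

Fix $\binom{\ell+d}d$ small disjoint balls in the unit cube. Choose them so that interpolation of degree $\ell$ at any one point per ball is unique, with uniformly bounded Lagrange polynomials. Fix one extra ball disjoint from these. Divide $[0,1]^d$ into cubes of side $h=1/\lceil n^{1/d}\rceil$, and rescale the balls into each cube.

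Put $r=(c_0x)^{1/(b\wedge1)}$. Call a cube *good* if every interpolation ball contains a design point and the extra ball contains two points $U_i,U_j$ within distance $rh$.

In a good cube, let $Pg$ interpolate $g$ at one design point per interpolation ball. By Taylor's theorem, the $(b\wedge1)$-Hölder seminorm of $g-Pg$ on the cube is at most $Ch^{b-b\wedge1}$. For small $c_0$, it follows that
$$|(g-Pg)(U_i)-(g-Pg)(U_j)|\le Ch^br^{b\wedge1}\le t/2.$$
This contrast is a linear form in the values of $g$, and its coefficient vector has norm at least $\sqrt2$. Different cubes give disjoint supports. The normalized contrasts of the $m$ good cubes form a matrix $Q$ with $\Delta=t\sqrt m/2$. By (S.6), $N(t)\ge m/4$.

Adding points preserves goodness. Up to an event of vanishing probability, we may therefore replace the sample size by a Poisson variable of mean $n/2$. The cubes are then independent, and each is good with probability at least $cr^d=c(c_0x)^\gamma$. Chebyshev's inequality gives $m\ge c'nx^\gamma$ with probability tending to one.

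(c) We interpolate the noise at most of the design points. Let $h=n^{-1/d}$, $k=\lceil b\rceil$ and $\theta=b-k+1\in(0,1]$. Fix $i$. List the vectors $(U_j-U_i)/h$, $j\ne i$, as $y_1,y_2,\dots$, with norms $r_1<r_2<\cdots$. Given $U_i$, the joint density of $(y_1,\dots,y_{k+1})$ is at most $C\exp(-cr_{k+1}^d)$.

Let $\varphi$ be smooth, supported in the open unit ball, with $\varphi(0)=1$. Let $A_j$ be boundedly many affine functions with $A_j(0)=1$ and gradient norm at most $2/\delta_j$, where $\delta_j\le r\le\sqrt d/h$. By scaling, the function $\varphi(y/r)\prod_jA_j(y)$, with $y=(\cdot-U_i)/h$, has Hölder norm at most
$$C(hr)^{-b}\prod_j(r/\delta_j).$$
We use two choices. Each equals one at $U_i$ and zero at all other design points.

- Take $r=r_k$ and $A_j(y)=1-\langle y,y_j\rangle/r_j^2$ for $j<k$. The norm is at most $Ch^{-b}/(r_1\cdots r_{k-1}r_k^\theta)$.
- If $k\ge2$ and $d\ge2$, take $r=r_{k+1}$, the same formula for $A_j$ when $3\le j\le k$, and one affine function vanishing at both $y_1$ and $y_2$. Let $\phi$ be the angle between $y_1$ and $y_2$. The line through them has distance at least $r_1\sin\phi/2$ from the origin. So the norm is at most $Ch^{-b}/(r_1\sin\phi\cdot r_3\cdots r_kr_{k+1}^\theta)$.

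Let $f_i$ be the available choice with the smaller norm, and write that norm as $h^{-b}/\nu_i$. We claim that
$$\mathbb P(\nu_i<\varrho)\le C\varrho^\gamma\quad\text{for all }\varrho>0. \tag{S.7}$$
For $b\le1$, this follows from $\nu_i\ge cr_1^b$.

For $b>1$, take the geometric mean of the two bounds with weights $2/3$ and $1/3$:
$$\nu_i\ge c\,r_1(\sin\phi)^{1/3}\prod_{j=2}^{k+1}r_j^{a_j},\qquad0\le a_j\le1,\quad a_2\le2/3.$$
Integrate first over $y_1$. The angular integral $\int_0^\pi(\sin\phi)^{d-2-d/3}d\phi$ is finite for $d\ge2$. This bounds the probability in (S.7) by
$$C\varrho^d\int_{0<r_2<\cdots<r_{k+1}}e^{-cr_{k+1}^d}\prod_{j=2}^{k+1}r_j^{d(1-a_j)-1}\,dr_j.$$
The exponent of $r_2$ exceeds $-1$, and the other exponents are at least $-1$. So the integral is finite, which proves (S.7).

The support of $f_i$ lies in the open ball about $U_i$ whose radius is the distance to its $(k+1)$st neighbor. Any point lies in boundedly many of these balls. To see this, cover $\mathbb R^d$ by finitely many cones at that point, each of angular diameter below $60^\circ$. Within one cone, consider the centers whose balls contain the point. The ball of the farthest center contains all the others, so there are at most $k+1$ of them.

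For a large constant $C_2$, the function
$$\sum_itz_if_i\,1\{C_2x|z_i|\le\nu_i\}$$
therefore has Hölder norm at most one. By (S.7),
$$\mathbb EN(t)\le\sum_i\mathbb E\big[z_i^2\,1\{\nu_i<C_2x|z_i|\}\big]\le Cnx^\gamma.$$
This proves the lemma. ∎

*Proof of Theorem 7.* Theorems 2 and 3 hold for arbitrary sequences $\mathcal G$, so they may be applied given $U$. Put $x_0=\rho\sqrt s\,n^{b/d}$. Direct calculation gives
$$\frac{nx_0^\gamma}{n^*}=\min\Big\{\Big(\frac\rho{\rho_3}\Big)^\gamma,\ \frac1{2\sigma^2}\Big(\frac\rho{\rho_2}\Big)^{2+\gamma}\Big\}. \tag{S.8}$$

(i) Here (S.8) tends to infinity and $\liminf n/n^*>1$. Choose $\eta_n\to0$ so slowly that $\eta_n^{3\gamma}nx_0^\gamma/n^*\to\infty$.

When $x_0\ge\eta_n^{-2}$, take $t=\eta_n\rho\sqrt s$ and apply Lemma 3(a). Otherwise take $t=\eta_n^3\rho\sqrt s$ and apply Lemma 3(b). In both cases, $N(t)\ge(1+\delta)n^*$ with probability tending to one, for some fixed $\delta>0$. Theorem 2 applies.

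(ii) If $\liminf\rho/\rho_1<1$, use $N\le n$ and Theorem 3(i). When $d=1$ and $b>1$, we have $\rho_2\vee\rho_3=o(\rho_1)$, so this also covers the second hypothesis.

In the remaining cases, (S.8) is bounded along a subsequence. By Lemma 3(c) and Markov's inequality, a small fixed $\eta$ gives $N(\eta\rho\sqrt s)\le n^*/2$ with probability at least $1/2$. For small $q$, Theorem 3 then bounds the expected power away from one.

Finally, $\rho_1/\rho_2\to\infty$ if and only if $sL/n^{1-2b/d}\to\infty$. In that case $\rho_1/\rho_3\to\infty$ as well. This gives the last assertion. ∎

### S.8 Proof of Proposition 1

The error $\widehat\beta-\beta$ is the sum of a bias vector of norm at most $\Delta/\lambda$ and a centered Gaussian vector with coordinate variances at most $\sigma^2/\lambda^2$.

At most $\alpha s/4$ bias coordinates exceed $2\Delta/(\lambda\sqrt{\alpha s})$ in absolute value. The expected number of Gaussian coordinates exceeding $\sigma\lambda^{-1}\sqrt{2\log(16p/(\alpha^2s))}$ in absolute value is at most $\alpha^2s/8$. So this number exceeds $\alpha s/4$ with probability at most $\alpha/2$.

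The residual sum of squares is $\sigma^2$ times a noncentral $\chi^2_{m-p}$ variable, so $\mathbb P(\bar\sigma<\sigma)\le\alpha/2$. Hence, except with probability $\alpha$, at most $\alpha s/2$ nulls pass the threshold. This gives ${\rm FDR}\le2\alpha=q$.

For power, apply Lemma 2 in $\mathbb R^m$ with the class $\{0\}$. It gives $\lambda\ge c\sqrt m$ with probability tending to one. Also, $\bar\sigma\le(1+o_P(1))\sigma+o(\rho\sqrt s)$ and $sL=o(m)$. With $C=16/c^2$, we obtain $r\le\rho/2$ with probability tending to one.

The number of signals that fail to pass the threshold is then at most
$$4\|(\widehat\beta-\beta)_S\|^2/\rho^2=O_P\big\{(\Delta^2+s\sigma^2)/(m\rho^2)\big\}=o_P(s).$$
In the proof of Theorem 7(i), the matrices $Q$ satisfy $\Delta\le t\sqrt m$, and either $m=(1-o(1))n$ or $m/n^*\to\infty$ in probability. The last assertion follows. ∎
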